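# For Autonomous Tanh Neural ODEs, One Layer Exactly Simulates Many at Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We consider continuous-time networks with activation tanh, no leak terms, and no time-varying inputs. Every such network of size S, of any depth and with or without multiplicative gates, is simulated by a network that has one layer, no multipliers, and polynomially many neurons and state variables in S. From suitably encoded initial states, the simulation runs in real time and has zero error for all time. From any other state, it converges exponentially to a trajectory of the simulated network with possibly different biases. As signal generators, one-layer nets are also polynomially equivalent to polynomial differential equations on spheres. The weights are exact real numbers, and no bound on their magnitude is claimed.*

**Keywords**—Recurrent neural networks, Neural ODEs, Realization theory, Depth, Analog computation.

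## 1. INTRODUCTION

Among the models studied by Albertini and Sontag (1993) are the nets

$$\dot x=\vec\sigma(Ax+Bu), \tag{1}$$

where $\vec\sigma$ applies an activation $\sigma$ to each coordinate. Throughout this article, $\sigma=\tanh$. When the input is constant, it is convenient to factor $A=UW$ and work with $\xi=Wx$. This gives

$$\dot\xi=W\vec\sigma(U\xi+\theta),\qquad y=C\vec\sigma(U\xi+\theta), \tag{2}$$

with the output read from the activities of the neurons. We call (2) a *shallow net*. It is a neural ODE with one hidden layer (Chen, Rubanova, Bettencourt, & Duvenaud, 2018).

Two other architectures appear to be much richer. In a *deep net*

$$\dot z=\Phi(z), \tag{3}$$

the map $\Phi$ is computed by a feedforward tanh network with any number of layers. In a *high-order net*

$$\dot z=P(\vec\sigma(z)),\qquad y=H(\vec\sigma(z)), \tag{4}$$

the maps $P$ and $H$ are polynomial, so activities may be multiplied together. None of these models has a leak term $-z$.

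### 1.1. Exact Simulation and Its Cost

Albertini and Sontag proved that the input/output behavior of a generic net (1) determines its weights, up to relabeling and signs. That is the uniqueness half of a realization theory. We address the other half, for autonomous behavior: which dynamics can these nets produce exactly, and with how many neurons?

One might expect a restrictive answer. The function $\sigma(z)^2$ is not a finite linear combination of sigmoids of affine functions, because it has double poles in the complex plane. Moreover, removing a layer from a feedforward network can require exponentially many neurons, even if approximation is allowed (Eldan & Shamir, 2016).

We show that neither obstacle applies to a dynamic net with additional state variables. *Every deep or high-order net is simulated exactly, in real time and for all time, by a shallow net of polynomial size.* The same holds for every polynomial flow on a sphere, even if its vector field is given by a circuit and has exponential degree.

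### 1.2. Intuition Behind the Construction

Sigmoids that are linearly independent on the whole state space can satisfy identities on an invariant subset. Consider the four-neuron net

$$\dot a=\tfrac38\big(\sigma(b)-3\sigma(3b)\big),\qquad \dot b=\tfrac38\big(3\sigma(3a)-\sigma(a)\big). \tag{5}$$

Using $3\sigma(3b)-\sigma(b)=8\sigma(b)/(1+3\sigma(b)^2)$, one checks that (5) has the solutions

$$\sigma(a)=\sqrt{2/3}\,\cos(t+\varphi),\qquad \sigma(b)=\sqrt{2/3}\,\sin(t+\varphi). \tag{6}$$

Thus saturating neurons can produce a perfect sinusoid.

To use such identities systematically, rescale activities to lie in $(0,1)$. The product $xx'$ of two activities is the activity of a neuron whose argument is $\frac12\log\big(xx'/(1-xx')\big)$. The net must supply the time derivative of that argument, which contains the new denominator $1-xx'$. Further neurons can supply it, but they bring further denominators. The problem is to stop this regress, and to stop it after polynomially many neurons.

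We do so by representing signals as points that move in three disjoint intervals, and taking *cross ratios* of these points as activities. Both a cross ratio $s$ and its complement $1-s$ factor into differences of pairs of points. A neuron that combines three signals therefore creates only denominators that involve two. Each such denominator can be handled by other cross ratios in the same family.

### 1.3. Earlier Work

Recurrent nets approximate smooth systems on finite time intervals (Sontag, 1992; Funahashi & Nakamura, 1993). Under stability assumptions, approximation extends to infinite intervals (Hanson & Raginsky, 2020). Exact representations are known if one adds product units (Trautner & Ravela, 2019), arbitrary nonlinear feedback (Maass, Joshi, & Sontag, 2007), or a freely chosen vector field (Kuehn & Kuntz, 2023). In discrete time, Siegelmann and Sontag (1994) showed that high-order nets recognize no more languages in polynomial time than first-order nets do.

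For tanh, exact embeddings in the opposite direction are known. Nets embed into Lotka–Volterra systems (Moreau, Louiès, Vandewalle, & Brenig, 1999) and into polynomial systems (Gonzalez, Defourneau, Hajri, & Petreczky, 2022). The latter work derives necessary conditions for realizability. Theorem 3 below gives a necessary and sufficient condition in the autonomous case, with polynomial bounds in both directions. We know of no earlier polynomial bound for exact simulation by tanh nets.

Several of our tools are standard. They include the passage to monomials (Brenig, 1988), forward differentiation of programs (Wengert, 1964), Bernstein polynomials, the Möbius invariance of Riccati equations, and the stabilization of constraints by feedback (Baumgarte, 1972). Enlarging the state of a neural ODE was proposed by Dupont, Doucet, and Teh (2019).

### 1.4. Remarks

The exponents that we obtain are large, and we have not tried to optimize them. They bound the numbers of neurons and state variables, not the magnitudes of the weights. Nets with leak are not covered. Time-varying inputs are discussed in Section 7.

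## 2. DEFINITIONS AND STATEMENTS OF RESULTS

The *size* of a shallow net (2) is the larger of its number of state variables and its number of neurons (rows of $U$).

A *circuit* is a finite list of nodes. Each node is an input variable, a real constant, or the sum or product of two earlier nodes. The size of the circuit is the number of nodes, including all inputs. It computes a polynomial map if every component of the map is a node. A high-order net (4), with $z\in\mathbb R^d$, *has size $S$* if $(P,H)$ is computed by a circuit of size $S$.

In a deep net (3), each component of $\Phi$ is a node of a list in which every node is one of the following:

- a real constant;
- the sum or product of two earlier nodes;
- a *unit* $\sigma(g+\ell(z)+b)$, where $g$ is an earlier node, $\ell$ is a linear form, and $b\in\mathbb R$ is the *bias*.

Its size is $d$, plus the number of nodes, plus the number of nonzero coefficients in the forms $\ell$. This includes every multilayer tanh perceptron with a linear output layer.

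All these vector fields are bounded and globally Lipschitz, so solutions exist for all $t\in\mathbb R$. In the size bounds, $c$ denotes an absolute constant.

**THEOREM 1.** *Assume given a high-order net of size $S$ and a number $\lambda>0$. There are a shallow net of size at most $cS^{24}$, with state space $\mathbb R^k$, and an analytic, globally Lipschitz map $E:\mathbb R^d\to\mathbb R^k$, whose first $d$ components are $z_1,\dots,z_d$, such that:*

1. *For every solution $z(\cdot)$ of the high-order net, $E(z(\cdot))$ is a solution of the shallow net. The two outputs coincide for all $t\in\mathbb R$.*
2. *For every solution $\xi(\cdot)$ of the shallow net, there is a solution $z(\cdot)$ of the high-order net with $|\xi(t)-E(z(t))|=O(e^{-\lambda t})$ as $t\to+\infty$.*

**THEOREM 2.** *For every deep net of size $S$ there is a shallow net of size at most $cS^{24}$ such that:*

1. *Every solution $z(\cdot)$ of the deep net equals, for all $t\in\mathbb R$, the first $d$ coordinates of a solution of the shallow net. The initial state of the latter is an analytic function of $z(0)$.*
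2. *The first $d$ coordinates of every solution of the shallow net converge exponentially to a solution of the deep net with possibly different biases.*

A *spherical system of size $S$* is a system

$$\dot v=F(v),\qquad y=H(v),\qquad v\in\mathbb R^d,\quad |v|=1,$$

where $(F,H)$ is computed by a circuit of size $S$ and $v\cdot F(v)=0$ on the unit sphere.

**THEOREM 3.** *For every spherical system of size $S$, there is a shallow net of size at most $cS^{72}$ that produces each of its output functions from a suitable initial state. Conversely, for every shallow net with $n$ neurons and $p$ outputs, there is a spherical system of size at most $c(n^2+np)$ that produces each of its output functions.*

Polynomial differential equations describe Shannon's general-purpose analog computer (Shannon, 1941; Graça & Costa, 2003). On any ball, all of them are covered if a change of time is allowed.

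**COROLLARY 2.1.** *Let $F$ be any polynomial vector field computed by a circuit of size $S$, and let $R>0$. There is a shallow net of size at most $cS^{72}$ whose outputs include all solutions of*

$$\dot v=(1-|v|^2/R^2)F(v),\qquad |v(0)|<R.$$

*In particular, the net traces exactly every orbit segment of $F$ in the open ball of radius $R$.*

*Remark 2.2.* These results can be stated for the model (1). Adding $k$ neurons with identically zero arguments, we may make $W$ surjective without changing (2). Every solution of (2) is then $\xi=Wx$, where $x$ solves (1) with $A=UW$, $B=\theta$, and $u\equiv1$. The output is $C\dot x$.

## 3. GENERAL SETUP

Fix a high-order net of size $S$. In Sections 3 through 5.3, all functions are analytic functions of $z\in\mathbb R^d$ unless stated otherwise. The derivative along trajectories is

$$D=\sum_{i=1}^d P_i(\vec\sigma(z))\,\frac{\partial}{\partial z_i}.$$

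A *signal* is a function with values in $(0,1)$. For sets of functions $\mathcal X$ and $\mathcal H$, we write $\mathcal X\mathcal H$ for the set of products $xh$ with $x\in\mathcal X$ and $h\in\mathcal H$. Spans are taken over $\mathbb R$.

A *monomial* in given positive functions is a positive constant times a product of integer powers of them. A *tower* is a list $u_1,\dots,u_k$ in which $u_i=e^{2z_i}$ for $i\le d$, and every later term is a sum of two monomials in its predecessors. The monomials in the whole tower form a multiplicative group $G$, the *group of the tower*. Since $D\log$ turns products into sums, an inclusion of $D\log G$ in a vector space need only be checked on generators.

**DEFINITION 3.1.** *A tower with group $G$ and a finite set $\mathcal S$ of signals form a **closed pair** if*

$$\frac{s}{1-s}\in G\quad\text{for all }s\in\mathcal S,\qquad D\log G\subseteq\operatorname{span}(\{1\}\cup\mathcal S).$$

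**Proposition 3.2.** Given a closed pair, let $E=\frac12(\log u_1,\dots,\log u_k)$. There is a shallow net $\dot\xi=f(\xi)$ on $\mathbb R^k$, with $|\mathcal S|+1$ neurons, such that

$$f(E(z))=(DE)(z)\quad\text{for all }z. \tag{7}$$

Each function in $\operatorname{span}(\{1\}\cup\mathcal S)$ is a fixed linear combination of the activities at $\xi=E(z)$.

*Proof.* For each $s\in\mathcal S$ there is an affine function $a_s$ on $\mathbb R^k$ with $a_s(E(z))=\frac12\log\big(s/(1-s)\big)$. Hence $\sigma(a_s(E(z)))=2s-1$. Take the neurons $\sigma(a_s(\xi))$, together with one constant neuron $\sigma(1)$. At $\xi=E(z)$ their activities span $\operatorname{span}(\{1\}\cup\mathcal S)$. This space contains every $DE_j$, so we can choose the rows of $W$ to satisfy (7). ∎

Our main task is thus to find a closed pair of polynomial size.

## 4. CROSS RATIOS

The following lemma is the central step.

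**LEMMA 4.1.** *Assume given a tower with group $G$, and finite sets of signals $\mathcal H\subseteq\mathcal X$, where $\mathcal H$ contains the constants $1/3$ and $2/3$. Suppose that:*

- *(A1) $x\in G$ and $1-x\in G$ for every $x\in\mathcal X$.*
- *(A2) Each $x\in\mathcal X$ satisfies $Dx=\sum_{h\in\mathcal H}q_{x,h}(x)\,h$, where the $q_{x,h}$ are real polynomials of degree at most two.*
- *(A3) $D\log G\subseteq\operatorname{span}(\mathcal X\mathcal H)$.*

*Then the tower can be extended by $O(|\mathcal X|^2)$ terms so as to form a closed pair with a set $\mathcal S$ of $O(|\mathcal X|^3)$ signals. Moreover, $\mathcal X\mathcal H\subseteq\operatorname{span}(\{1\}\cup\mathcal S)$.*

*Proof.* We divide the proof into five steps.

*Step 1: The points.* The integers $1,\dots,9$ are the *fixed points*. The open intervals $(1,2)$, $(4,5)$, and $(7,8)$ are the *arcs*. For each $x\in\mathcal X$, each arc $I=(a,a+1)$, and each fixed point $e$ that is not an end of $I$, define a *moving point* $p=p[x,I,e]$ by

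$$\frac1{p-e}=\frac{1-x}{a-e}+\frac{x}{a+1-e}. \tag{8}$$

We regard the data $x,I,e$ as part of the point. The numbers $a-e$ and $a+1-e$ have the same sign, so $p$ takes its values in $I$.

The right side of (8) is affine in $x$, with nonzero slope. Since $Dp=-(p-e)^2D\big(1/(p-e)\big)$, assumption (A2) gives

$$Dp=\sum_{h\in\mathcal H}q_{p,h}(p)\,h,\qquad \deg q_{p,h}\le2. \tag{9}$$

The *site* of a moving point is its arc, and the site of a fixed point is that point. Arrange the twelve sites around a circle in their natural order. Two pairs of sites *cross* if the four sites are distinct and the pairs alternate around the circle.

*Step 2: The signals.* For points $p_1<p_2<p_3<p_4$ at distinct sites, put

$$s=\frac{(p_2-p_1)(p_4-p_3)}{(p_3-p_1)(p_4-p_2)},\quad\text{so that}\quad 1-s=\frac{(p_3-p_2)(p_4-p_1)}{(p_3-p_1)(p_4-p_2)}. \tag{10}$$

Both expressions are positive, so $s$ is a signal. Let $\mathcal S$ consist of those $s$ for which at least one of the four points is fixed. Then $|\mathcal S|=O(|\mathcal X|^3)$. Write $\mathcal V=\operatorname{span}(\{1\}\cup\mathcal S)$.

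*Step 3: Products that lie in $\mathcal V$.* Let $p,p'$ be points, $I$ an arc, and $b$ a fixed point that is not an end of $I$. Suppose that the sites of $p,p'$ cross the pair $\{b,I\}$. We claim that

$$hZ\in\mathcal V\quad\text{for all }h\in\mathcal H,\qquad\text{where } Z=\frac{(p-b)(p'-b)}{p-p'}. \tag{11}$$

Let $p''=p[h,I,b]$. The function

$$\frac{(p-b)(p'-p'')}{(p-p')(b-p'')}=\frac{p-b}{p-p'}-\frac{Z}{p''-b}$$

has the two crossing pairs in its denominator. Up to sign, it is therefore one of the two expressions in (10), and so it lies in $\mathcal V$.

By (8), this function has the form $Z_0+\alpha hZ$, where the function $Z_0$ and the constant $\alpha\ne0$ do not depend on $h$. Taking $h=1/3$ and $h=2/3$ shows that $Z_0\in\mathcal V$. This proves (11).

With $p=1$, $p'=2$, $I=(1,2)$, and $b=3$, we have $Z=-2$. Thus $\mathcal H\subseteq\mathcal V$.

Next, let $p$ be a moving point, and let $b'$ be a fixed point that is not an end of its arc. Their sites divide the circle into two parts, each containing one end of the arc of $p$. At least one part contains another arc $I$. Let $b$ be the end that lies in the other part. Then (11) applies with $p'=b'$, and

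$$Z=(b'-b)+\frac{(b'-b)^2}{p-b'}.$$

Consequently,

$$\frac{h}{p-b'}\in\mathcal V\quad\text{for all }h\in\mathcal H. \tag{12}$$

Taking $b'=e$ and using (8), we obtain $\mathcal X\mathcal H\subseteq\mathcal V$. By (A3), also $D\log G\subseteq\mathcal V$.

*Step 4: Extending the tower.* Put $\nu(p)=1/|p-e|$ for a moving point $p=p[x,I,e]$, and $\nu(p)=1$ for a fixed point. Define the *chord*

$$\langle p,p'\rangle=|p-p'|\,\nu(p)\,\nu(p').$$

If $p=p[x,(a,a+1),e]$, then (8) gives

$$\frac{p-p'}{p-e}=(1-x)\frac{a-p'}{a-e}+x\,\frac{a+1-p'}{a+1-e}.$$

When $p'$ is at a different site, the two terms on the right do not have opposite signs. Hence

$$\langle p,p'\rangle=\frac{(1-x)\langle a,p'\rangle}{|a-e|}+\frac{x\,\langle a+1,p'\rangle}{|a+1-e|}. \tag{13}$$

Chords between distinct fixed points are positive constants. By (13) and (A1), a chord from a moving point to an end of its own arc already belongs to $G$.

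Append to the tower all remaining chords between a moving point and a fixed point. Then append all chords between moving points in different arcs. By (13), each new term is a sum of two monomials in earlier terms. There are $O(|\mathcal X|^2)$ new terms. For the signal in (10),

$$\frac{s}{1-s}=\frac{\langle p_1,p_2\rangle\langle p_3,p_4\rangle}{\langle p_2,p_3\rangle\langle p_1,p_4\rangle}$$

belongs to the group of the extended tower.

*Step 5: Derivatives of the new terms.* We have $D\log\langle p,p'\rangle=\Delta(p,p')+\Delta(p',p)$, where $\Delta(p,p')=0$ for fixed $p$, and

$$\Delta(p,p')=(Dp)\left(\frac1{p-p'}-\frac1{p-e}\right)\quad\text{for }p=p[x,I,e].$$

It remains to show that $\Delta(p,p')\in\mathcal V$ for the chords that were appended.

Suppose first that $p'$ is fixed and is not an end of $I$. If $\deg q\le2$, then

$$q(p)\left(\frac1{p-p'}-\frac1{p-e}\right)$$

is a linear combination of $1$, $1/(p-p')$, and $1/(p-e)$. The conclusion follows from (9), (12), and $\mathcal H\subseteq\mathcal V$.

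Suppose now that $p'$ moves in another arc, and let $I''$ be the third arc. The part of the circle between the sites of $p$ and $p'$ that avoids $I''$ contains three fixed points. They are $\{2,3,4\}$, $\{5,6,7\}$, or $\{8,9,1\}$. For each such point $b$, the conditions of (11) hold with the arc $I''$.

The three polynomials $(t-b)^2$ span all polynomials in $t$ of degree at most two. By (9), $\Delta(p,p')$ is therefore a linear combination of the functions

$$h(p-b)^2\left(\frac1{p-p'}-\frac1{p-e}\right)=h\,\frac{(p-b)(p'-b)}{p-p'}-(e-b)h-(e-b)^2\frac{h}{p-e}.$$

The three terms on the right lie in $\mathcal V$, by Step 3. ∎

## 5. TECHNICAL RESULTS

We now arrange the hypotheses of Lemma 4.1 for an arbitrary circuit. We then add feedback that corrects errors in the state.

### 5.1. Closing a Circuit Under Differentiation

We view the nodes of the circuit for $(P,H)$ as functions of $z$, with inputs $r_i=\sigma(z_i)$. Expanding them in the $r_i$ could produce exponentially many terms. We avoid this by adjoining the sensitivities of the nodes to one another.

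**LEMMA 5.1.** *The circuit can be enlarged to one with $O(S^2)$ nodes such that, for each node $g$, the function $Dg$ is a linear combination of $O(S^2)$ products of at most seven nodes.*

*Proof.* By inserting copies $g+0$, we may assume that each operation has two distinct operands. The size remains $O(S)$.

Let $J_{ab}$ be the partial derivative of the operation at node $a$ with respect to node $b$. Rows belonging to inputs and constants are zero. The matrix $J$ is strictly lower triangular. It has at most two nonzero entries per row, each equal to $1$ or to a node.

Put $Y=(I-J)^{-1}$, and number the inputs first. The chain rule gives

$$Dg_a=\sum_{i=1}^dY_{ai}(1-r_i^2)P_i,\qquad DY=Y(DJ)Y. \tag{14}$$

The identity $Y=I+JY$ computes $Y$ row by row. Each entry is $0$, $1$, or a sum of two terms $J_{aa'}Y_{a'b}$ with $a'<a$. Adjoin these $O(S^2)$ computations to the circuit. Every new node is a constant, an entry of $Y$, or the product of an old node with an entry of $Y$.

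Each $P_i$ is a node. By (14), $Dg_a$ is thus a combination of $O(S)$ products of at most four nodes. Since $J$ has $O(S)$ nonzero entries, $DY_{ab}$ is a combination of $O(S^2)$ products of at most six nodes. The product rule handles the remaining nodes, with at most seven factors. ∎

### 5.2. Passing to Positive Functions

**LEMMA 5.2.** *There are a tower of length $O(S^4)$, with group $G_1$, and a set $\mathcal T$ of $O(S^4)$ signals such that:*

1. *$\rho\in G_1$ and $1-\rho\in G_1$ for every $\rho\in\mathcal T$.*
2. *$\operatorname{span}(\mathcal T\mathcal T)$ contains $D\log G_1$ and every node of the circuit.*

*Proof.* Use the circuit of Lemma 5.1. To each node $g$ we attach a number $\gamma_g$ and two positive functions $w_g^\pm=\gamma_g\pm g$.

For an input take $\gamma_g=1$, and for a constant take $\gamma_g=|g|+1$. For an operation on nodes $a,b$, use the following rules:

$$
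\begin{aligned}
g=a+b:&\quad \gamma_g=\gamma_a+\gamma_b+1,& w_g^\pm&=1+w_a^\pm+w_b^\pm,\\
g=ab:&\quad \gamma_g=\gamma_a\gamma_b+1,& w_g^\pm&=1+\tfrac12w_a^+w_b^\pm+\tfrac12w_a^-w_b^\mp.
\end{aligned}\tag{15}
$$

Let $G_0$ be the group of monomials in these functions, which we call the $w$'s. Every node satisfies $g=(w_g^+-w_g^-)/2$.

For an input, $D\log(1\pm r_i)=\pm(1\mp r_i)P_i$. For an operation, $D\log w_g^\pm=\pm Dg/w_g^\pm$. By Lemma 5.1, $D\log G_0$ therefore lies in the span of $O(S^4)$ monomials, which we call *required*. Each is a product of at most seven $w$'s, possibly divided by one $w$ that belongs to an operation.

A *partition* is a list of at least two elements of $G_0$ with sum $1$. Each node gives the partition

$$\big(w_g^+/(2\gamma_g),\ w_g^-/(2\gamma_g)\big).$$

Each identity $w=1+m+m'$ in (15) gives the partition $(1/w,\ m/w,\ m'/w)$. Call these partitions *basic*.

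If $(\mu_1,\dots,\mu_j)$ and $(\mu'_1,\dots,\mu'_l)$ are partitions, then so is

$$(\mu_1\mu'_1,\dots,\mu_1\mu'_l,\ \mu_2,\dots,\mu_j).$$

It has length $j+l-1$. Thus each required monomial occurs, up to a positive constant factor, in a partition of length at most ten.

Choose one such partition for each required monomial, and also choose all basic partitions. Let $\mathcal M$ be the set of their entries. Then $\operatorname{span}\mathcal M$ contains $D\log G_0$ and all nodes.

A *subsum* is a sum of two or more entries of one chosen partition. There are $O(S^4)$ subsums. Form a tower by listing:

1. the functions $e^{2z_i}$, followed by the functions $1+e^{2z_i}$;
2. the functions $m+m'$ and $w$ for each identity $w=1+m+m'$ in (15), in circuit order;
3. all subsums, by increasing number of terms.

For an input, $e^{2z_i}=w_{r_i}^+/w_{r_i}^-$ and $1+e^{2z_i}=2/w_{r_i}^-$. Also, $(m+m')/w$ is a subsum. Hence this list is a tower, and its group $G_1$ is generated by $G_0$ and the subsums.

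Let $\mathcal T$ consist of all ratios $\mu/\pi$, where $\pi$ is a subsum and $\mu$ is one of its terms. Both $\mu/\pi$ and $(\pi-\mu)/\pi$ lie in $G_1$, which proves the first assertion.

Taking $\pi$ to be the sum of a whole partition shows that $\mathcal M\subseteq\mathcal T$. Multiplying by such a sum shows that $\mathcal T\subseteq\operatorname{span}(\mathcal T\mathcal T)$. Finally, for any subsum,

$$D\log\pi=\sum_{\mu\text{ a term of }\pi}\frac\mu\pi\,D\log\mu\ \in\ \operatorname{span}(\mathcal T\mathcal M).$$

This proves the second assertion. ∎

### 5.3. Finding the Closed Pair

**Proposition 5.3.** There is a closed pair with a tower of length $O(S^{16})$ and a set $\mathcal S$ of $O(S^{24})$ signals, such that $\operatorname{span}(\{1\}\cup\mathcal S)$ contains every component of $H(\vec\sigma(z))$.

*Proof.* Start from Lemma 5.2, and let $\mathcal H=\mathcal T\mathcal T\cup\{1/3,2/3\}$. For each $h\in\mathcal T\mathcal T$, fix a factorization $h=\rho\rho'$. Then

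$$1-h=(1-\rho)+\rho(1-\rho')$$

is a sum of two elements of $G_1$. Append all these sums to the tower, and let $G$ be the resulting group. Put

$$\tau_h=\frac{1-\rho}{1-h},\qquad \mathcal X=\mathcal H\cup\{\tau_h: h\in\mathcal T\mathcal T\}.$$

Then $|\mathcal X|=O(S^8)$, and (A1) holds.

Both $h$ and $\tau_h/(1-\tau_h)$ belong to $G_1$, and $D\log G_1\subseteq\operatorname{span}\mathcal H$. So (A2) follows from

$$Dh=h\,D\log h,\qquad D\tau_h=\tau_h(1-\tau_h)\,D\log\frac{\tau_h}{1-\tau_h}.$$

Since $1/3\in\mathcal X$, the span of $\mathcal X\mathcal H$ contains $\mathcal H$. So (A3) follows from

$$D\log(1-h)=\tau_h\,D\log(1-\rho)+(1-\tau_h)\,D\log\big(\rho(1-\rho')\big).$$

Now apply Lemma 4.1. The resulting span contains $\mathcal H$, and hence every node. ∎

### 5.4. Correcting Errors

**Proposition 5.4.** Let $f$ and $E$ be as in Proposition 3.2, and let $\lambda>0$. The map $E$ is globally Lipschitz. By adding $4(k-d)$ neurons, one obtains a shallow net that still satisfies (7) and has property 2 of Theorem 1.

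*Proof.* For $j>d$, the term $u_j$ is a sum of two monomials in its predecessors. Hence there are affine functions $\alpha_j,\beta_j$ of $\xi_1,\dots,\xi_{j-1}$ such that $E_j=L_j\circ E$, where

$$L_j=\tfrac12\log\big(e^{2\alpha_j}+e^{2\beta_j}\big).$$

Put $\delta_j(\xi)=\xi_j-L_j(\xi)$ and $\delta=(\delta_j)_{j>d}$. The functions $L_j$ have bounded first and second derivatives. Induction on $j$ shows that $E$ is globally Lipschitz and that, for some constant $K_0$,

$$|\xi-E(\xi_1,\dots,\xi_d)|\le K_0|\delta(\xi)|. \tag{16}$$

Let $\kappa=\frac12\log2$. The formula $\sigma(t)=(e^{2t}-1)/(e^{2t}+1)$ gives

$$\sigma(\alpha_j-L_j)=\frac{-e^{2\beta_j}}{2e^{2\alpha_j}+e^{2\beta_j}}=\frac{\sigma(\alpha_j-\beta_j+\kappa)-1}{2}.$$

The same holds with $\alpha_j$ and $\beta_j$ interchanged. Therefore four new neurons and the constant neuron compute the function

$$\psi_j=\big[\sigma(\alpha_j-\xi_j)-\sigma(\alpha_j-L_j)\big]+\big[\sigma(\beta_j-\xi_j)-\sigma(\beta_j-L_j)\big].$$

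Both brackets have the sign of $-\delta_j$. The larger of $\alpha_j-L_j$ and $\beta_j-L_j$ lies in $[-\kappa,0]$. It follows that

$$\sigma'(2)\min(1,|\delta_j|)\le|\psi_j|\le4\min(1,|\delta_j|). \tag{17}$$

Set $\psi_j=0$ for $j\le d$, and consider the shallow net

$$\dot\xi=f(\xi)+\omega\psi(\xi),\qquad\omega>0.$$

It satisfies (7), because $\psi\circ E=0$.

The function $\nabla\delta_j\cdot f$ is bounded and globally Lipschitz. By (7), it vanishes on the image of $E$. By (16), it is thus bounded by a constant times $\min(1,|\delta|)$. Along any solution, for almost every $t$,

$$\frac{d}{dt}|\delta_j|\le-\omega|\psi_j|+\omega K\sum_{i<j}|\psi_i|+K\min(1,|\delta|),$$

with $K$ independent of $\omega$.

Choose $\varepsilon\in(0,1)$ with $K\varepsilon/(1-\varepsilon)\le1/2$, and put $V=\sum_{j>d}\varepsilon^j|\delta_j|$. Then

$$\dot V\le-\frac\omega2\sum_{j>d}\varepsilon^j|\psi_j|+\frac12\min(1,|\delta|).$$

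By (17), the sum is at least a positive constant times $\min(1,V)$. The last term is at most a constant times $\min(1,V)$.

Let $\Lambda$ be a Lipschitz constant of $z\mapsto P(\vec\sigma(z))$. For large $\omega$ we obtain

$$\dot V\le-(\lambda+2\Lambda)\min(1,V).$$

Thus every solution reaches $V\le1$ in finite time, and $|\delta|=O(e^{-(\lambda+2\Lambda)t})$.

Write $\zeta=(\xi_1,\dots,\xi_d)$. By (7) and (16),

$$\dot\zeta=P(\vec\sigma(\zeta))+O(e^{-(\lambda+2\Lambda)t}).$$

Let $\phi_t$ be the flow of (4), which has Lipschitz constant at most $e^{\Lambda|t|}$. The time derivative of $\phi_{-t}(\zeta(t))$ is $O(e^{-(\lambda+\Lambda)t})$. Hence $\phi_{-t}(\zeta(t))$ converges at that rate to a point $z_*$. Applying $\phi_t$ gives

$$|\zeta(t)-\phi_t(z_*)|=O(e^{-\lambda t}).$$

The conclusion follows from (16) and the Lipschitz property of $E$. ∎

## 6. PROOF OF MAIN RESULTS

*Proof of Theorem 1.* Apply Propositions 3.2 and 5.4 to the closed pair of Proposition 5.3. The net has $O(S^{16})$ state variables and $O(S^{24})$ neurons. By (7), $E$ maps solutions to solutions. By the last assertion of Proposition 3.2, we can choose $C$ so that the output at $E(z)$ is $H(\vec\sigma(z))$. ∎

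*Proof of Theorem 2.* For each unit $\sigma(g_j+\ell_j(z)+b_j)$, introduce a state variable $a_j$ and replace the unit by $r_j=\sigma(a_j)$. Every node, and in particular every component of $\Phi$, becomes a polynomial in $r$.

Go through the nodes in order and attach to each node $g$ a polynomial $g^\bullet$ in $r$. For constants use zero, and for sums and products use the rules of differentiation. For units put

$$a_j^\bullet=g_j^\bullet+\ell_j(\Phi),\qquad r_j^\bullet=(1-r_j^2)\,a_j^\bullet.$$

This takes $O(S)$ operations. Hence $\dot z=\Phi$, $\dot a=a^\bullet$ is a high-order net of size $O(S)$.

Along any solution of this net, $g^\bullet$ is the time derivative of $g$. Therefore each quantity $a_j-g_j-\ell_j(z)$ is constant, and $z$ solves the deep net with these constants as biases. For a given $z(0)$, we obtain the original biases by taking $a(0)$ to be the arguments of the original units at $z(0)$. This choice is analytic in $z(0)$. Both assertions now follow from Theorem 1. ∎

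*Proof of Theorem 3.* We embed the spherical system in a high-order net of size $O(S^3)$. In this proof, $D$ denotes differentiation along the spherical system.

Put $x_j=(2+v_j)/4\in(0,1)$ and $N=4d-1$. The mean and variance of the binomial distribution give, for any real $a$,

$$\sum_{l=0}^N\binom Nl x_j^l(1-x_j)^{N-l}\Big(\frac{4l}N-2+a\Big)^2=(v_j+a)^2+\frac{4-v_j^2}{N}.$$

Fix $i$ and sum over $j$, using $a=\pm1$ for $j=i$ and $a=0$ otherwise. Since $|v|=1$, the right sides add up to $3\pm2v_i$.

Thus, for each of the $2d$ functions $\chi\in\{x_i,1-x_i:1\le i\le d\}$, there is an identity on the sphere

$$8\chi=1+m_1+\dots+m_M,\qquad M\le4d^2.$$

Each $m_l$ is a monomial in a single pair $x_j,1-x_j$. For each identity, put

$$\pi_0=1,\qquad \pi_l=\pi_{l-1}+m_l,\qquad \rho_l=\pi_{l-1}/\pi_l\in(0,1).$$

Take as state variables the numbers $\frac12\log\big(s/(1-s)\big)$, where $s$ ranges over all the $x_j$ and all the $\rho_l$. The corresponding activities are $2s-1$. From these, a circuit can compute the following quantities in order:

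1. $v$, $F(v)$, and $H(v)$;
2. $1/\chi=8\rho_1\cdots\rho_M$, and then $D\log\chi=\pm F_i(v)/(4\chi)$;
3. $D\log m_l$, which is a linear combination of two of the $D\log\chi$;
4. $D\log\pi_l=\rho_l\,D\log\pi_{l-1}+(1-\rho_l)\,D\log m_l$.

Since $\rho_l/(1-\rho_l)=\pi_{l-1}/m_l$, this yields the derivatives of all the state variables. The circuit has size $O(S+d^3)=O(S^3)$. Theorem 1 gives the first assertion.

For the converse, let $a=U\xi+\theta$, $r_j=\sigma(a_j)$, and $q_j=1/\cosh a_j$. Then

$$\dot r_j=q_j^2(UWr)_j,\qquad \dot q_j=-q_jr_j(UWr)_j,\qquad y=Cr.$$

This polynomial vector field preserves each $r_j^2+q_j^2$, and these quantities equal $1$. So $v=(r,q)/\sqrt n$ satisfies a spherical system of size $O(n^2+np)$. ∎

*Proof of Corollary 2.1.* Apply Theorem 3 to

$$\dot w=\frac{w_0^2F(Rw)}{R},\qquad \dot w_0=-\frac{w_0\,w\cdot F(Rw)}{R},\qquad y=Rw,$$

on the sphere $w_0^2+|w|^2=1$. This is a spherical system of size $O(S)$, and its output satisfies the stated equation. Inside the open ball, that equation differs from $\dot v=F(v)$ by a positive scalar factor, so the orbits are the same. ∎

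## 7. INPUTS AND IDENTIFICATION

Exact simulation extends to time-varying inputs if they multiply the weights, as in neural controlled differential equations (Kidger, Morrill, Foster, & Lyons, 2020).

**THEOREM 4.** *Let the polynomial maps $P^0,\dots,P^m,H$ be computed by one circuit of size $S$, and consider*

$$\dot z=P^0(\vec\sigma(z))+\sum_{i=1}^m u_i(t)P^i(\vec\sigma(z)),\qquad y=H(\vec\sigma(z)).$$

*There are an analytic map $E$, whose first $d$ components are $z$, and a net*

$$\dot\xi=\Big(W_0+\sum_{i=1}^m u_i(t)W_i\Big)\vec\sigma(U\xi+\theta),\qquad y=C\vec\sigma(U\xi+\theta),$$

*of size at most $c(m+1)^6S^{24}$, such that, for every locally integrable input, $E$ maps solutions to solutions with the same output.*

*Proof.* Let $D_i$ be the derivative along $P^i(\vec\sigma(z))$. The circuit of Lemma 5.1 serves all the $D_i$ at once. In Lemma 5.2, collect the required monomials for all of them, so that $|\mathcal T|=O((m+1)S^4)$.

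From that point on, the tower and the signals are defined without reference to the derivative. We thus obtain a single pair, with $O(|\mathcal T|^6)$ signals, that is closed for every $D_i$. Proposition 3.2 gives common $U,\theta,C$ and matrices $W_i$ with $W_i\vec\sigma(UE+\theta)=D_iE$. The result follows from the chain rule. ∎

*Remark 7.1.* Theorem 2 has no analogue for inputs that enter inside the activations. Consider $\dot z=\sigma(u)^2$. For a net $\dot\xi=W\vec\sigma(U\xi+Bu+\theta)$ with a fixed initial state, $\dot\xi_1(0)$ is a meromorphic function of the constant input $u$ with only simple poles. It cannot equal $\sigma(u)^2$.

*Remark 7.2.* The uniqueness theorem of Albertini and Sontag (1993) compares responses to all inputs. A single step response of a net (1) need not determine its weights. Write (5) in the form (1), with neurons ordered as $a,3a,b,3b$. Take $x(0)=0$, $u\equiv1$, and

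$$B=(a(0),3a(0),b(0),3b(0))^T$$

as given by (6). Then

$$\sqrt{3/2}\,(x_1\cos\varphi+x_3\sin\varphi)=\sin t$$

for every $\varphi$. This is a continuum of four-neuron nets with the same step response, whereas each sign-permutation class is finite.

## 8. CONCLUSIONS

For autonomous tanh nets without leak, depth and multiplication can be removed with no error, no slowdown, and a polynomial increase in size. The outputs of shallow nets are exactly those of polynomial flows on spheres, and the sizes of the two descriptions are polynomially related. For a high-order net, the simulating copy can be made globally attracting. For a deep net, the same holds up to a change of biases.

Several questions remain open:

- Find the best exponent in Theorem 1.
- Bound the weights for natural subclasses. For general circuits they must sometimes be doubly exponential, since repeated squaring produces velocities of that size.
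- Estimate the effect of errors in the weights, as opposed to errors in the state.
- Decide which other activations permit exact simulation at polynomial size.

## REFERENCES

Albertini, F., & Sontag, E. D. (1993). For neural networks, function determines form. *Neural Networks*, **6**, 975–990.

Baumgarte, J. (1972). Stabilization of constraints and integrals of motion in dynamical systems. *Computer Methods in Applied Mechanics and Engineering*, **1**, 1–16.

Brenig, L. (1988). Complete factorisation and analytic solutions of generalized Lotka–Volterra equations. *Physics Letters A*, **133**, 378–382.

Chen, R. T. Q., Rubanova, Y., Bettencourt, J., & Duvenaud, D. (2018). Neural ordinary differential equations. *Advances in Neural Information Processing Systems*, **31**.

Dupont, E., Doucet, A., & Teh, Y. W. (2019). Augmented neural ODEs. *Advances in Neural Information Processing Systems*, **32**.

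Eldan, R., & Shamir, O. (2016). The power of depth for feedforward neural networks. In *Proceedings of the 29th Conference on Learning Theory* (pp. 907–940).

Funahashi, K., & Nakamura, Y. (1993). Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks*, **6**, 801–806.

Gonzalez, M., Defourneau, T., Hajri, H., & Petreczky, M. (2022). Realization theory of recurrent neural ODEs using polynomial system embeddings. arXiv:2205.11989.

Graça, D. S., & Costa, J. F. (2003). Analog computers and recursive functions over the reals. *Journal of Complexity*, **19**, 644–664.

Hanson, J., & Raginsky, M. (2020). Universal simulation of stable dynamical systems by recurrent neural nets. In *Proceedings of the 2nd Conference on Learning for Dynamics and Control*.

Kidger, P., Morrill, J., Foster, J., & Lyons, T. (2020). Neural controlled differential equations for irregular time series. *Advances in Neural Information Processing Systems*, **33**.

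Kuehn, C., & Kuntz, S.-V. (2023). Embedding capabilities of neural ODEs. arXiv:2308.01213.

Maass, W., Joshi, P., & Sontag, E. D. (2007). Computational aspects of feedback in neural circuits. *PLoS Computational Biology*, **3**(1), e165.

Moreau, Y., Louiès, S., Vandewalle, J., & Brenig, L. (1999). Embedding recurrent neural networks into predator–prey models. *Neural Networks*, **12**, 237–245.

Shannon, C. E. (1941). Mathematical theory of the differential analyzer. *Journal of Mathematics and Physics*, **20**, 337–354.

Siegelmann, H. T., & Sontag, E. D. (1994). Analog computation via neural networks. *Theoretical Computer Science*, **131**, 331–360.

Sontag, E. D. (1992). Neural nets as systems models and controllers. In *Proceedings of the Seventh Yale Workshop on Adaptive and Learning Systems* (pp. 73–79).

Trautner, M., & Ravela, S. (2019). Neural integration of continuous dynamics. arXiv:1911.10309.

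Wengert, R. E. (1964). A simple automatic derivative evaluation program. *Communications of the ACM*, **7**, 463–464.
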